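# SHARP EVALUATION BOUNDS FOR A LEVEL SET ALGORITHM FOR REVERSE CONVEX PROGRAMS IN DIMENSIONS FOUR AND FIVE, OR WITH MANY LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a linear function of $n$ variables subject to $m$ linear inequalities and one reverse convex constraint which is known only through evaluations. Given a tolerance $\varepsilon$, our algorithm returns a feasible point that is $\varepsilon$-optimal relative to the robustly feasible points, or reports that there are no such points. Fix $n\ge4$ and let $m\le\varepsilon^{-\mu/2}$. We determine the least worst-case number of evaluations, up to a factor $\varepsilon^{o(1)}$, for every $\mu>0$ if $n=4$ or $5$, and for $\mu\ge\lceil n/2\rceil-1$ in every dimension. When $\mu$ is proportional to $n$, we determine the exponent up to an additive error which vanishes as $n\to\infty$. The algorithm attains these bounds.

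## 1. Introduction

For a concave function $g$, the constraint $g(x)\le0$ deletes an open convex set and is called reverse convex. The part of a polytope which survives may have many components, and a global method must account for all of them.

Local methods go back to Rosen [18] and Meyer [15]. For a linear program with one such constraint, Hillestad and Jacobsen [11] showed that some edge contains an optimal solution, and they derived a finite algorithm. Tuy [19] treated convex programs, and Kuno and Shiguro [13] later gave a finite method which needs only polynomial space. Ben Saad and Jacobsen [6] proposed to work on the level surface of $g$. Their main theorem (theorem 2 of [6]; see also their comments [7]) asserts convergence to an optimal solution. It assumes that $\{g>0\}$ is bounded, that the starting vertex is nondegenerate, and that an interior point of the polytope with $g=0$ is known. It gives no bound on the work.

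We measure work by the number of evaluations of $g$. In fixed dimension two bounds are available for each objective level. Testing all vertices takes $O(m^{\lfloor n/2\rfloor})$ evaluations, by McMullen's theorem [14]. Testing the vertices of an approximating polytope takes $O(\varepsilon^{-(n-1)/2})$, by the work of Dudley [9] and of Bronshtein and Ivanov [8], as used for $\varepsilon$-kernels in [2]. Each bound is best possible in its own parameter. Refinements are known in terms of volume [4,5] and of the number of flags [21], and Har-Peled, Jones and Rahul [10] give instance-sensitive query bounds in two and three dimensions. We know of no published worst-case bound which is polynomially smaller than both classical ones.

We give an algorithm which converges without the three assumptions above, and we find its exponent in the following cases. Fix $n\ge4$ and $\mu>0$, let $m\le\varepsilon^{-\mu/2}$, and let $\varepsilon\to0$. For the approximate problem of definition 1, the algorithm uses at most $\varepsilon^{-E/2-o(1)}$ evaluations, and every method, even a randomized one, needs $\Omega(\varepsilon^{-E/2})$, where

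$$E=\min\{2\mu,\ (3+\mu)/2,\ 3\}\qquad\text{if } n=4,$$

$$E=\min\{2\mu,\ 1+\mu,\ 2+\mu/2,\ 4\}\qquad\text{if } n=5,$$

$$E=n-1-\frac{(n-1-\mu)_+}{\lfloor n/2\rfloor}\qquad\text{if }\mu\ge\lceil n/2\rceil-1. \tag{1}$$

The upper bound in (1) holds for every $\mu$. It is polynomially smaller than both classical bounds whenever $2\le\mu<n-1$.

Next, let $\{y\}$ denote the fractional part and put

$$\psi(y)=\lfloor y\rfloor+\frac{2\{y\}}{1+\{y\}}.$$

For fixed $\lambda>0$ and $\lambda n\le\mu\le n-1$, our upper and lower exponents both equal $n-\psi(n/\mu)+o(1)$ as $n\to\infty$. We do not determine the exact exponent for fixed $n\ge6$ and $1<\mu<\lceil n/2\rceil-1$, and we do not improve the arithmetic cost of enumerating bases.

Several tools are borrowed. Lemma 1 is a form of Dudley's argument and of the primal-polar packing of Arya, Arya, da Fonseca and Mount [4]. We phrase it with the universal barrier [17]; the connection with Hilbert geometry is developed in [1,21]. Lemma 3 is a quantitative relative of the Anderson–Klee bound on singular points [3]. Robust feasibility follows Tuy [20], and hiding a feasible point from an oracle is a standard device [16]. The main new steps are proposition 2, the removal argument in theorem 3, and the test problems of section 5.

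## 2. Definitions

Let $F_A=\{x\in\mathbb R^n\mid Ax\ge b\}$, where $A$ has $m$ nonzero rows. Let $G=\{x\mid g(x)\le0\}$ and $F=F_A\cap G$. We consider $\min\{c^Tx\mid x\in F\}$ with $c\ne0$, and write $R_c=\max_{F_A}c^Tx-\min_{F_A}c^Tx$.

DEFINITION 1

For $0\le\varepsilon<1$, the set of robustly feasible points is
$$F_\varepsilon=\{x\in F_A\mid x+\varepsilon(F_A-x)\subset G\}.$$
A method solves the *$\varepsilon$-problem* if it correctly reports $F_\varepsilon=\varnothing$, or returns $\bar x\in F$ with $c^T\bar x\le c^Tx+\varepsilon R_c$ for all $x\in F_\varepsilon$.

Note that $F_0=F$. If $g$ is $L$-Lipschitz, then $F_\varepsilon$ contains every $x\in F_A$ with $g(x)\le-\varepsilon L\operatorname{diam}F_A$.

DEFINITION 2

Let $P$ be a full-dimensional polytope given by inequalities. The *normalized slack* of an inequality is its slack, scaled to have maximum $1$ on $P$. A *feasible basis* $B$ consists of $n$ normalized slacks which have independent gradients and vanish at a point $v_B\in P$. For any tuple $T$ of functions, $s_T$ denotes their sum.

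DEFINITION 3

Let $C$ be a proper cone, that is, a closed, convex, pointed cone with interior. Write $f\le f'$ if $f'-f\in C$. For $f\in\operatorname{Int}C$ put
$$\|\varphi\|_f=\min\{\alpha\mid-\alpha f\le\varphi\le\alpha f\}.$$
Interior elements $f,f'$ are *separated* unless both $f\le2f'$ and $f'\le2f$. We fix a maximal separated set and assign to each $f$ a member $[f]$ of it from which $f$ is not separated. We call $[f]$ the *class* of $f$.

For numbers and for elements of a cone, $f\lesssim f'$ means $f\le\mathrm{const}\cdot f'$, and $f\asymp f'$ means that this holds in both directions. Constants may depend on the dimension, on fixed tolerances and on constants in the hypotheses. They never depend on $m$, $\varepsilon$ or the data.

DEFINITION 4

Let $\mathcal K\subset\mathbb R^{d+1}$ be a proper cone with dual $\mathcal K^*$. Let $h\in\operatorname{Int}\mathcal K^*$ and $0<\theta\le1$. A set $\mathcal B$ of $q$-tuples from $\mathcal K^*$ is an *$(h,\theta)$-family* if

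(i) $s_B\lesssim h$ for each $B\in\mathcal B$;

(ii) for each $B$ there is a nonzero $y\in\mathcal K$ with $s_B(y)\lesssim\theta h(y)$;

(iii) the functions $s_B+\theta h$ are pairwise separated.

Let $B-k$ denote $B$ with entry $k$ deleted. The *shadow* of the family is
$$\operatorname{sh}(\mathcal B)=\sum_{k=1}^q|\{B-k\mid B\in\mathcal B\}|.$$

For a polytope $P$ we take $\mathcal K$ to be the cone over $\{1\}\times P$. Then $\mathcal K^*$ consists of the affine functions which are nonnegative on $P$.

Our standing assumptions are these:

(1) $g$ is concave on $\mathbb R^n$.

(2) $F_A$ is bounded and has nonempty interior.

(3) The data $A,b,c$ are known, arithmetic is exact, and only evaluations of $g$ are counted.

## 3. Statement of the algorithm

**Step I.** Let $\gamma^-$ and $\gamma^+$ be the minimum and maximum of $c^Tx$ on $F_A$. Set $\gamma=\gamma^+$.

**Step II.** Let $P=F_A\cap\{x\mid c^Tx\le\gamma\}$ and $Z=\varnothing$.
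FOR EACH feasible basis $B$ of $P$, in any order:
IF $s_B(z)>\varepsilon$ for all $z\in Z$ THEN keep $B$ and add $v_B$ to $Z$.

**Step III.** Evaluate $g$ on $Z$.
IF some $z\in Z$ has $g(z)\le0$ THEN set $\bar x=z$ and $\gamma^+=\gamma$.
ELSEIF this is the first pass THEN report $F_\varepsilon=\varnothing$ and stop.
ELSE set $\gamma^-=\gamma$.

**Step IV.** IF $\gamma^+-\gamma^-\le\varepsilon R_c$ THEN return $\bar x$.
ELSE set $\gamma=(\gamma^-+\gamma^+)/2$ and return to Step II.

Thus a vertex is skipped when an earlier trial point nearly satisfies all of its basic constraints with equality. Each $P$ is full-dimensional, and for fixed $n$ the arithmetic in one pass is polynomial in $m$.

## 4. Convergence of the algorithm

PROPOSITION 1

If $P$ meets $F_\varepsilon$, then $Z$ meets $G$.

*Proof*

Let $x\in P\cap F_\varepsilon$ and suppose that $g>0$ on $Z$. By concavity, the convex hull of $Z$ is disjoint from $x+\varepsilon(P-x)$. Strict separation gives a linear function $u$ with
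$$\max_Zu<\max_Pu-\varepsilon w,\qquad w=\max_Pu-\min_Pu.$$
Linear programming duality gives a feasible basis $B$ with $\max_Pu-u=\sum_{s\in B}\alpha_ss$ and all $\alpha_s\ge0$. Evaluation at a point where $s=1$ shows that $\alpha_s\le w$. By Step II some $z\in Z$ has $s_B(z)\le\varepsilon$. Hence $u(z)\ge\max_Pu-\varepsilon w$, a contradiction. □

THEOREM 1

For $\varepsilon>0$ the algorithm solves the $\varepsilon$-problem in at most $1+\lceil\log_2(1/\varepsilon)\rceil$ passes. For $\varepsilon=0$ it either correctly reports $F=\varnothing$, or generates feasible points whose accumulation points are all optimal.

*Proof*

A report in the first pass is correct by proposition 1. Otherwise we always have $\bar x\in F$ and $c^T\bar x\le\gamma^+$, and proposition 1 gives $c^Tx\ge\gamma^-$ on $F_\varepsilon$. The difference $\gamma^+-\gamma^-$ starts at $R_c$ and is halved in each later pass. For $\varepsilon=0$, use also that $F$ is compact. □

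It remains to bound the number $N=|Z|$ of evaluations in one pass. Let $\varepsilon>0$ be small and put $\beta=\frac12\log(1/\varepsilon)$. If $B$ is kept after $B'$, then at $v_{B'}$ we have $s_B+\varepsilon>2(s_{B'}+\varepsilon)$. So the kept bases form a $(1,\varepsilon)$-family.

### 4.1. COUNTING CLASSES

For a proper cone $C$ of dimension $d+1$ and $f\in\operatorname{Int}C$, define
$$\Phi(f)=\log\int_{C^*}e^{-\langle f,z\rangle}dz,\qquad |\varphi|_f^2=\nabla^2\Phi(f)[\varphi,\varphi].$$
Then
$$|\varphi|_f\asymp\|\varphi\|_f,\qquad |\langle\nabla\Phi(f),\varphi\rangle|\lesssim\|\varphi\|_f. \tag{2}$$

Indeed, $|\varphi|_f^2$ and $-\langle\nabla\Phi(f),\varphi\rangle$ are the variance and mean of $R\langle\varphi,w\rangle$. Here $R$ has the Gamma$(d+1)$ distribution, and $w$ is independent of $R$ and uniform on $\{z\in C^*\mid\langle f,z\rangle=1\}$. The maximum of $|\langle\varphi,\cdot\rangle|$ on this section is $\|\varphi\|_f$. At least half that value is attained throughout the copy of the section scaled by $1/4$ about a maximizer. Since the variance is at least $\operatorname{Var}(R)\,\mathbb E\langle\varphi,w\rangle^2$, (2) follows.

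LEMMA 1

Let $\Lambda\ge1$, and let $\mathcal F$ be a separated set with $h/\Lambda\lesssim f\lesssim h$ for all $f\in\mathcal F$. Let $\sigma_0(f)^2\le\dots\le\sigma_d(f)^2$ be the eigenvalues of $|\cdot|_f^2$ relative to $|\cdot|_h^2$. Then
$$\sum_{f\in\mathcal F}\prod_{i=0}^d\Big(\frac1{\sigma_i(f)}+\frac{\sigma_i(f)}\Lambda\Big)\lesssim1. \tag{3}$$
Consequently,
$$|\mathcal F|\lesssim\Lambda^{(d+1)/2}\qquad\text{and}\qquad|\mathcal F|\lesssim\Lambda^{(d-1)_+/2}(1+\log\Lambda)^2. \tag{4}$$

*Proof*

Use coordinates orthonormal for $|\cdot|_h$. The sets $U_f=\{f'\mid\|f'-f\|_f<1/4\}$ are disjoint and have volume $\asymp\prod\sigma_i^{-1}$. The map $f'\mapsto f'+\nabla\Phi(f')/\Lambda$ is injective because $\Phi$ is convex. Its Jacobian on $U_f$ is $\asymp\prod(1+\sigma_i^2/\Lambda)$, and by (2) it maps every $U_f$ into one ball of bounded radius. This proves (3).

Each factor in (3) is at least $\Lambda^{-1/2}$, which gives the first bound in (4). For the second, group the $f$ dyadically by the best constants in $\alpha h\le f\le\alpha'h$. In each group replace $h$ by $\alpha'h$ and $\Lambda$ by $\alpha'/\alpha$. Testing the norms on $f$ and on $h$ gives $\sigma_0\lesssim1$ and $\sigma_d\gtrsim\Lambda$. So the first and last factors in (3) are $\gtrsim1$. □

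We use the case $\Lambda=1$ freely. A function known up to a bounded factor has $O(1)$ possible classes. A set with $O(1)$ members in each class splits into $O(1)$ separated sets.

For a feasible basis $B$ and $0\le t\le\beta$, put
$$h_t=s_B+e^{-2t},\qquad X_t=[h_t].$$
There are $O(1)$ classes $X_0$. For $t\le t'$, the class $X_{t'}$ determines $X_t$ up to $O(1)$ choices.

LEMMA 2

Each feasible basis has an ordering $s_1,\dots,s_n$ and numbers $0=t_1\le\dots\le t_n\le t_{n+1}=\beta$, each an integer or $\beta$, with the following properties.

(a) $h_t\asymp s_1+\dots+s_k+e^{-2t}$ for $t\le t_{k+1}$.

(b) $h_t\asymp s_l+e^{-2t}$ for every $l$ and all $t\le t_2$.

(c) $\|\sum_{i\le k}\alpha_is_i\|_{h_t}\gtrsim\max_i|\alpha_i|$ for $t_k\le t<\beta$.

*Proof*

Let $M=2n^nn!$ and, for $k\ge2$,
$$r_k=\max_P\big(s_B-M(s_1+\dots+s_{k-1})\big).$$
Choose $s_1$ so as to maximize $r_2$, and choose $z_1\in P$ with $s_1(z_1)=1$. For $k\ge2$, let $z_k$ attain $r_k$, and let $s_k$ be the unused slack which is largest at $z_k$. Let $t_k$ be the least admissible number with $e^{-2t_k}\le r_k$, or $\beta$ if there is none. Then $r_k\lesssim e^{-2t_k}$, which gives (a). The choice of $s_1$ gives (b).

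In case (c) we have $s_B(z_i)\ge e^{-2t}$ for $i\le k$. Choose $z_i'\in[v_B,z_i]$ with $s_B(z'_i)=e^{-2t}$. The matrix $(e^{2t}s_j(z'_i))_{i,j\le k}$ has entries in $[0,1]$. Its diagonal entries are at least $1/n$, and those below the diagonal are at most $1/M$. Its determinant is therefore at least $n^{-n}/2$, and its inverse is bounded. Evaluation at the $z_i'$ gives (c). □

LEMMA 3

Let $0\le k\le n$, $u\ge0$ and $t\le t'$. Consider bases which contain $k$ slacks satisfying $\|\sum\alpha_is_i\|_{h_t}\gtrsim e^{-2u}\max|\alpha_i|$. Such bases with a given $X_t$ have $\lesssim e^{(n-k)(t'-t)+2ku}$ different classes $X_{t'}$.

*Proof*

Apply (3) with $h=X_t$, $f=X_{t'}$ and $\Lambda=e^{2(t'-t)}$. Since $\|s_i\|_f\lesssim1$, the $k$ smallest $\sigma_i$ are $\lesssim e^{2u}$. Testing the norms on the constant function gives $\sigma_n\gtrsim\Lambda$. Each of the other $n-k$ factors is at least $\Lambda^{-1/2}$. □

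### 4.2. FIXED DIMENSION

The next result says that $q$ constraints cannot each vary independently at a rate above $p$ unless each is given $p+2$ dimensions.

PROPOSITION 2

Let $p\ge0$ and $q\ge1$ be integers with $d<(p+2)q$, and let $\eta>0$. Every $(h,\theta)$-family of $q$-tuples on a cone in $\mathbb R^{d+1}$ satisfies
$$|\mathcal B|\lesssim\theta^{-(p+\eta)/2}\operatorname{sh}(\mathcal B).$$

*Proof*

Call $f\in\operatorname{Int}\mathcal K^*$ and $z\in\operatorname{Int}\mathcal K$ *matched* if $f(z)=1$ and
$$\varphi(y)\le(d+1)\varphi(z)f(y)\qquad(\varphi\in\mathcal K^*,\ y\in\mathcal K). \tag{5}$$
A $d$-dimensional convex body $\Sigma$ with centroid $z$ satisfies $\Sigma-z\subset-d(\Sigma-z)$. Hence $f$ is matched with the centroid of $\mathcal K\cap\{f=1\}$. By symmetry, every interior $z$ also has a match.

Let $o$ be matched with $h$, and let $\Sigma=\mathcal K\cap\{h=1\}$. Measure distances with $|\cdot|_o$; by (5), $\Sigma$ has bounded diameter. Let $z$ be matched with $f_B=s_B+\theta h$. Then $\theta h(z)\le1$, while (5) and condition (ii) give $\theta h(z)\gtrsim1$. So $y_B=z/h(z)\in\Sigma$ satisfies
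$$s_B(y_B)\le C_0\theta,\qquad\varphi\lesssim\varphi(y_B)f_B/\theta\quad(\varphi\in\mathcal K^*), \tag{6}$$
with a constant $C_0$.

We use induction on $q$. Let $\theta\le\tau\le1$ and put
$$\Sigma_{B-k}=\{y\in\Sigma\mid s_{B-k}(y)\le C_0\theta\}.$$
Call $B$ *thin* if, for every $k$, this set lies within $\|\cdot\|_o$-distance $\tau/2$ of an affine subspace of $\{h=1\}$ of dimension at most $p+1$. Otherwise call $B$ *thick*. If $q=1$, all tuples are thin.

*Thick tuples.* Fix an index $k$ which witnesses thickness, and fix the $k$th entry. The functions $f_{B-k}=s_{B-k}+\theta h$ are then separated.

Choosing points successively, we find in $\Sigma_{B-k}$ a $(p+2)$-simplex in which each vertex is at distance $\gtrsim\tau$ from the affine hull of the preceding ones. It contains a $(p+2)$-dimensional ball of radius $\gtrsim\tau^{p+2}$. From a fixed net of $O(\tau^{-O(1)})$ flats of codimension $p+2$ in $\{h=1\}$, choose a flat $L$ which is nearly orthogonal to this ball and passes nearly through its centre. Projection along $L$ shows that, for some $\alpha\asymp\tau^{p+2}$ in $(0,1)$,
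$$\text{each } y\in\Sigma\text{ has a } y'\in\Sigma_{B-k}\text{ with }\alpha y+(1-\alpha)y'\in L. \tag{7}$$
The flat $L$ meets both $\Sigma_{B-k}$ and the relative interior of $\Sigma$.

Suppose that $B$ and $B'$ have the same $L$ and that $f_{B'-k}\le2f_{B-k}$ on $\Sigma\cap L$. Then (7) gives
$$\alpha f_{B'-k}(y)\lesssim f_{B-k}(y)+\theta\lesssim f_{B-k}(y)\qquad(y\in\Sigma).$$
By (4), each function therefore fails to be separated on $\Sigma\cap L$ from only $O(\tau^{-O(1)})$ others. So the restricted tuples $B-k$ split into $O(\tau^{-O(1)})$ families with parameter $\theta$, in dimension $d-p-2<(p+2)(q-1)$.

Apply the induction hypothesis, and sum over $L$, the $k$th entry and $k$. The number of thick tuples is
$$\lesssim\tau^{-C_1}\theta^{-(p+\eta/2)/2}\operatorname{sh}(\mathcal B), \tag{8}$$
where $C_1$ depends only on $d$ and $p$.

*Thin tuples.* Partition these by the class $w=[y_B+\tau o]$ in the cone $\mathcal K$. Fix $k$ and $B-k$. Since $y_B\in\Sigma_{B-k}$, the points $y_B+\tau o$ are comparable to points $w'$ in one linear subspace of dimension at most $p+2$. These points satisfy $\tau o\lesssim w'\lesssim o$. The centroid $w_0$ of their convex hull therefore satisfies $\tau w_0\lesssim w'\lesssim w_0$.

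Apply the second bound in (4) to the section of $\mathcal K$ by this subspace. It shows that $B-k$ occurs in
$$\lesssim\tau^{-p/2}\big(1+\log(1/\tau)\big)^2 \tag{9}$$
parts. So the total shadow increases by at most the factor (9).

For a given part, let $h'/\tau$ be matched with $w$. We have $s_B(w)\lesssim\tau$, $h(w)\lesssim1$ and $h'(y_B)\lesssim\tau$. By (5) and (6),
$$s_B\lesssim h',\qquad\tau h\lesssim h'\lesssim(\tau/\theta)f_B.$$
Thus $s_B+(\theta/\tau)h'\asymp f_B$ and $s_B(y_B)\lesssim(\theta/\tau)h'(y_B)$. Each part consequently splits into $O(1)$ $(h',\theta/\tau)$-families.

Now fix an integer $K>4C_1/\eta$, take $\tau=\theta^{1/K}$, and repeat this procedure $K$ times. After $i$ rounds the parameter is $\theta/\tau^i$. The total shadow is then $\lesssim\tau^{-ip/2}\operatorname{sh}(\mathcal B)$, up to logarithmic factors. So, up to such factors, the tuples removed in each round satisfy (8) with the original $\theta$. After $K$ rounds the parameter is $1$, and each nonempty family has $O(1)$ members and shadow at least $1$. Adding these estimates proves the claim. □

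THEOREM 2

Let $n\ge4$, $r=\lfloor n/2\rfloor$ and $\eta>0$. In every pass,

(a) $N\lesssim\min\{m^r,\ \varepsilon^{-(n-1)/2}\}$;

(b) $N\lesssim m^{1/r}\,\varepsilon^{-(n-1)(r-1)/(2r)-\eta}$;

(c) $N\lesssim m\,\varepsilon^{-1/2-\eta}$ if $n=5$.

*Proof*

(a) The trial points are distinct vertices of $P$, so [14] gives the first bound. Lemma 3 with $k=1$ and $t=0$ gives the second.

(b) At the cost of a factor polynomial in $\beta$, assume that all kept bases have the same $t_2,t_3$. Let $N'$ be the number of their classes $X_{t_3}$. Lemmas 2 and 3 give
$$N'\lesssim e^{(n-1)t_2+(n-2)(t_3-t_2)},\qquad N\lesssim N'e^{(n-3)(\beta-t_3)}. \tag{10}$$

Choose one basis for each class $X_{t_3}$, and group the chosen bases by $h=X_{t_2}$. With $\theta=e^{-2(t_3-t_2)}$, lemma 2(a) gives $s_1+s_2+\theta h\asymp h_{t_3}$. So the pairs $(s_1,s_2)$ in one group form $O(1)$ $(h,\theta)$-families. By lemma 2(b), each slack appears in only $O(1)$ groups. The shadows of all these families therefore total $O(m)$.

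Since $n<2(r+1)$, proposition 2 applies with $q=2$ and $p=r-1$. It gives
$$N'\lesssim m\,e^{(r-1+\eta)(t_3-t_2)}.$$
Take the geometric mean of this bound and the first bound in (10), with weights $1/r$ and $1-1/r$:
$$N'\lesssim m^{1/r}e^{(n-1)(1-1/r)t_3+\eta\beta}.$$
As $n-3\le(n-1)(1-1/r)$, the second bound in (10) finishes the proof.

(c) By (a) we may assume $m\le\varepsilon^{-n}$. Let $\mathcal B$ be a $(1,\varepsilon)$-family of $q$-tuples of slacks, where $q\ge2$ and $n<(p+2)q$. We claim that there is such a family $\mathcal B'$ of $(q-1)$-tuples with
$$|\mathcal B|\lesssim e^{(p+q\eta)\beta}|\mathcal B'|. \tag{11}$$

Put $R=e^{\eta\beta}$. Call $B$ *loose* if, for some $j\ne k$, the tuples which share its class $[s_{B-k}+\varepsilon]$ have more than $R$ different $j$th entries. Suppose that at least half the tuples are loose. Then one pair $(j,k)$ accounts for a constant fraction of them.

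Retain each slack occurring in position $j$ with probability $1/R$. For some outcome, an $O(1/R)$ fraction of these slacks is retained, while a constant fraction of the tuples admit a replacement for $B-k$ from the same class with a retained $j$th entry. Make these replacements and discard the other tuples. Each $s_B+\varepsilon$ changes by a bounded factor, so a constant fraction of the new tuples form a $(1,\varepsilon)$-family.

No position gains new slacks, and position $j$ loses a factor $\gtrsim R$. Since $\log m\lesssim\beta$, this can happen only $O(1)$ times. Once fewer than half the tuples are loose, discard the loose ones. Each class $[s_{B-k}+\varepsilon]$ now contains at most $R^{q-1}$ tuples $B-k$. Apply proposition 2, and take separated representatives of these classes for the best $k$. This gives (11).

For $n=5$, use (11) with $p=0$ for $q=5,4,3$, and then with $p=1$ for $q=2$. There are at most $m+1$ single slacks. Rescaling $\eta$ gives (c). □

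### 4.3. LARGE DIMENSION

Let $B$ be a random feasible basis, ordered as in lemma 2. Write $H$ for entropy, and for differential entropy when the variable is continuous. For a set $T$ of positions put
$$Y^T_t=[\varepsilon(e^{2t}s_T+1)],\qquad D=(n+1)\beta-H(X_\beta).$$
Multiplication by a fixed number changes the entropy of a class by $O(1)$, so $Y_t^B$ and $X_t$ are interchangeable. The next lemma shows that classes behave regularly up to errors proportional to $D$.

LEMMA 4

There is an absolute constant $C$ for which the following hold.

(a) If $Y,Y'$ are classes determined by $B$, and $\varepsilon\lesssim Y\lesssim Y'\lesssim X_\beta$, then $H(Y\mid Y')\le CD+O(1)$.

(b) If $\Delta>0$ and $0\le t\le t'\le\beta-\Delta$, then
$$H(Y^T_{t'+\Delta}\mid X_{t'})\le H(Y^T_{t+\Delta}\mid X_t)+CD+O(1).$$

*Proof*

We omit additive $O(1)$ terms and use coordinates orthonormal for $|\cdot|_1$. For $\varepsilon\lesssim Y\lesssim X_\beta$, let $e^{-\omega_i(Y)}$ be the semi-axes of the ellipsoid
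$$\mathcal E(Y)=\{z\mid\langle\varphi,z\rangle\le\varepsilon|\varphi|_Y\text{ for all }\varphi\}.$$
Suppose that $Y\lesssim Y'\lesssim e^{2u}Y$, and let $e^{-w_i}$ be the semi-axes of $\mathcal E(Y')$ relative to $\mathcal E(Y)$. Then (3) and Gibbs' inequality give
$$H(Y'\mid Y)\le\mathbb E\sum_i\min\{w_i,\,2u-w_i\}. \tag{12}$$
Taking the first class to be constant, we obtain $H(Y)\le\mathbb E\sum\omega_i(Y)$ and $H(X_\beta)\le\mathbb E\sum(2\beta-\omega_i(X_\beta))$.

Choose $f'$ uniformly in $U_{X_\beta}$ and put $z=-\varepsilon\nabla\Phi(f')$. By (2), $z$ lies in a bounded multiple of each $\mathcal E(Y)$. Since $\nabla\Phi$ is injective, a change of variables gives
$$H(z)\ge H(X_\beta)-\mathbb E\sum\omega_i(X_\beta)\ge-2D.$$

For (a), draw a copy $z'$ of $z$ conditionally on $Y'$ and conditionally independently of $Y$. It lies in a bounded multiple of $\mathcal E(Y')$, hence of $\mathcal E(Y)$. Therefore
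$$H(Y\mid Y')\le H(Y\mid z')=H(Y)+H(z'\mid Y)-H(z')\le2D.$$

For (b), let $Z_t$ be the grid cube of side $e^{-t}$ which contains $z$. Then
$$(n+1)t-2D\le H(Z_t)\le(n+1)t,$$
and (4) gives $H(X_t)\ge(n+1)t-D$. Covering $\mathcal E(Y)$ by cubes, and bounding its volume inside one cube, we get
$$H(Z_t\mid Y)\le\mathbb E\sum(t-\omega_i)_+,\qquad H(z\mid Y,Z_t)\le-\mathbb E\sum\max\{\omega_i,t\}.$$
Substitute these estimates in
$$H(z\mid Z_t)-H(z\mid Y,Z_t)\le H(Y\mid Z_t)=H(Y)+H(Z_t\mid Y)-H(Z_t).$$
It follows that $H(Y\mid Z_t)$ is within $2D$ of $\mathbb E\sum(\omega_i-t)_+$.

For $Y=Y^B_t$, the covering estimate and (12) with $u=t$ give $H(Z_t\mid X_t)\le(n+1)t-H(X_t)$. Thus $H(Z_t\mid X_t)\le D$ and $H(X_t\mid Z_t)\le2D$. Consequently, for every $Y$ as above,
$$\Big|H(Y\mid X_t)-\mathbb E\sum(\omega_i(Y)-t)_+\Big|\le4D. \tag{13}$$

Now take $Y=Y^T_{t+\Delta}$, $Y'=Y^T_{t'+\Delta}$ and $u=t'-t$. Comparing determinants and using (13) at time zero, we have $H(Y'\mid Y)\ge\mathbb E\sum w_i-8D$. By (12), $\mathbb E\sum(w_i-u)_+\le4D$.

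The product of the $j$ largest singular values of a matrix is submultiplicative for each $j$ [12]. Hence
$$\sum(\omega_i(Y')-t')_+\le\sum(\omega_i(Y)-t)_++\sum(w_i-u)_+.$$
Together with (13), this proves (b). □

THEOREM 3

For all $\lambda,\eta>0$ there is an $n_0$ with the following property. If $n\ge n_0$, $\lambda n\le\mu\le n-1$ and $m\le\varepsilon^{-\mu/2}$, then in every pass
$$N\lesssim\varepsilon^{-(n-\psi(n/\mu)+\eta)/2}.$$

*Proof*

Fix large integers $Q,K,M$, depending only on $\lambda$ and $\eta$, and let $n>Q$. The notation $O^*(\beta)$ means a term bounded by $C\beta$ for all large $\beta$, where $C$ depends on $\lambda,Q,K,M$ but not on $n$. Put $\Gamma=1+1/\lambda$. Since $\psi(n/\mu)\le\Gamma$, we may assume $\log N\ge(n-\Gamma)\beta$.

*Approximate dependencies.* Let $\Delta_0=\beta/K$. For a kept basis and a nonempty $S\subset\{1,\dots,Q\}$, let $t(S)$ be the largest multiple of $\Delta_0$ in $[0,\beta]$ for which
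$$\Big|\sum_{l\in S}\alpha_ls_l\Big|\le e^{-2\Delta_0}h_{t(S)}\ \text{ on }P,\qquad\max_l|\alpha_l|=1, \tag{14}$$
has a solution. Fix such a solution. If there is none, put $t(S)=0$.

At most $Q2^Q$ coefficients have been chosen. So for some $\Delta=\Delta_0M^{-j}$ with $0\le j\le Q2^Q$, none has modulus strictly between $e^{-2\Delta}$ and $e^{-2\Delta/M}$. Let $U(S)$ and $V(S)$ index the positive and the negative coefficients of modulus at least $e^{-2\Delta/M}$.

Pass to a largest subfamily on which $\Delta$ and all $t_k$, $t(S)$, $U(S)$, $V(S)$ are constant. Choose $B$ uniformly from it. Then $H(X_\beta)=\log N-O(\log\beta)$ and $D=O^*(\beta)$. Lemmas 2 and 3 give $H(X_\beta)\le n\beta-Q(\beta-t_{Q+1})+O(1)$, so
$$\beta-t_{Q+1}\le(\Gamma+1)\beta/Q. \tag{15}$$

*A submodular function.* For $0\le i<\beta/\Delta$ define
$$\rho_i(T)=H\big((Y^{\{l\}}_{(i+1)\Delta})_{l\in T}\mid X_{i\Delta}\big),\qquad\rho=\sum_i\rho_i.$$
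These are monotone submodular functions on the subsets of $\{1,\dots,Q\}$. By lemma 4(a), $\rho_i(T)=H(Y^T_{(i+1)\Delta}\mid X_{i\Delta})+O^*(\beta)$. Lemma 4(b) therefore gives
$$\rho_i(T)\ge\rho_{i'}(T)-O^*(\beta)\qquad(i\le i'). \tag{16}$$

The class $Y^{\{l\}}_{(i+1)\Delta}$ is determined by $s_l$. By lemma 4(a), its entropy given $X_{(i+1)\Delta}$ is $O^*(\beta)$. Hence
$$\rho_i(\{l\})\le H(s_l\mid X_{i\Delta})-H(s_l\mid X_{(i+1)\Delta})+O^*(\beta).$$
Summing over $i$, and using $H(s_l)\le\log(m+1)$, we get
$$\rho(\{l\})\le\mu\beta+O^*(\beta). \tag{17}$$
On the other hand, lemma 2(a) and the bound $H(X_t)\ge(n+1)t-D-O(1)$ give
$$\rho(\{1,\dots,Q\})\ge n(t_{Q+1}-\Delta)-O^*(\beta). \tag{18}$$

*Removing a slack.* Write $\xi$ for an error bound of the form $(n+1)\beta/M+O^*(\beta)$. We claim that every nonempty $S$ has a member $l$ with
$$\rho(S)-\rho(S\setminus l)\le\mu\beta\,\frac{\beta-t(S)}{\beta+t(S)}+3\xi. \tag{19}$$
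For $t(S)=0$ this follows from (17). Otherwise put $t=t(S)$, $U=U(S)$, $V=V(S)$ and $T=U\cup V$.

For $i\Delta<t$, let $W^T=[s_T+e^{-2\Delta}X_{i\Delta}]$, and define $W^V$ in the same way. By (14),
$$W^V\lesssim W^T\lesssim e^{2\Delta/M}W^V.$$
So (4) gives $H(W^T\mid W^V)\le(n+1)\Delta/M+O(1)$. The variables defining $\rho_i(V)$, together with $X_{i\Delta}$, determine $W^V$ up to $O(1)$ choices. By lemma 4(a), after scaling, $W^T$ determines the variables defining $\rho_i(T)$ up to entropy $O^*(\beta)$. The same holds with $U$ in place of $V$. Thus
$$\sum_{i\Delta<t}(\rho_i(T)-\rho_i(U))\le\xi,\qquad\sum_{i\Delta<t}(\rho_i(T)-\rho_i(V))\le\xi. \tag{20}$$

Let $I=\sum_{i\Delta<t}\rho_i(T)$ and $J=\sum_{i\Delta\ge t}\rho_i(T)$. By (17), (20) and subadditivity,
$$2I+J\le\rho(U)+\rho(V)+2\xi\le|T|\mu\beta+2\xi+O^*(\beta).$$
By (16), $tJ\le(\beta-t)I+\beta\,O^*(\beta)$. Combining these inequalities, and enlarging the $O^*$ term in $\xi$, we obtain
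$$J\le|T|\mu\beta\,\frac{\beta-t}{\beta+t}+2\xi.$$

Each set $T\setminus l$ contains $U$ or $V$. Using (20) before time $t$ and submodularity afterwards, we have
$$\sum_{l\in T}(\rho(S)-\rho(S\setminus l))\le\sum_{l\in T}(\rho(T)-\rho(T\setminus l))\le|T|\xi+J.$$
Averaging over $l\in T$ proves (19).

*Conclusion.* Repeated removal gives sets $\{1,\dots,Q\}=S_Q\supset\dots\supset S_1$ with $|S_k|=k$. The numbers $x_k=t(S_k)/\beta$ are nondecreasing in $k$. Put $y_k=(1-x_k)/(1+x_k)$. By (15), (18) and (19),
$$\sum_ky_k\ge\frac n\mu\Big(1-\frac{\Gamma+1}Q-\frac1K-\frac{6Q}M\Big)-\frac{O^*(\beta)}{\mu\beta}. \tag{21}$$

From time $t(S_k)+\Delta_0$ onwards, lemma 3 applies to the slacks in $S_k$ with $u=\Delta_0$. Applying it between consecutive such times gives
$$\frac{\log N}\beta\le n-\sum_k(1-x_k)+\frac{3Q^2}K+o(1). \tag{22}$$

Now $1-x_k=2y_k/(1+y_k)$ is concave in $y_k\in[0,1]$. For fixed $\sum y_k$, the sum of these terms is least when at most one $y_k$ is fractional. Hence $\sum(1-x_k)\ge\psi(\sum y_k)$.

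The function $\psi$ is increasing and $2$-Lipschitz. Choose first $Q$, then $K$ and $M$, and finally $n_0$ sufficiently large. Then (21) and (22) prove the theorem. □

## 5. Construction of test problems

We now construct problems on which no method can do better. An *$(m,N,\kappa)$-system* in $\mathbb R^d$ consists of a full-dimensional polytope $P$ with at most $m$ inequalities and $N$ affine functions $\varphi_v$. We require that $P$ lie in a fixed cube, that the $\varphi_v$ have bounded gradients and minimum $0$ on $P$, and that the caps $P\cap\{\varphi_v<\kappa\}$ be disjoint.

Systems can be multiplied, by taking the product of the polytopes and sums of the functions. The values of $m$ add, those of $N$ multiply, and $\kappa$ becomes the smaller of the two values.

The basic system places many small copies of a two-block polyhedron along a paraboloid.

LEMMA 5

Let $p_1,p_2\ge0$ and $M_0,M_1,M_2\ge1$ be integers, and let $d=p_1+p_2+2$. There is a system in $\mathbb R^d$ with
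$$m\lesssim M_0^{d-1}(M_1^{p_1}+M_2^{p_2}),\qquad N=M_0^{d-1}M_1^{p_1}M_2^{p_2},\qquad\kappa=(2M_0\max\{M_1,M_2\})^{-2}.$$

*Proof*

Write points as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $R$ be a large constant. For each centre $a\in(R/M_0)\{1,\dots,M_0\}^{d-1}$, introduce the affine coordinates
$$\xi=(\xi^0,\xi^1,\xi^2)=M_0(y-a)\in\mathbb R\times\mathbb R^{p_1}\times\mathbb R^{p_2},\qquad\zeta=M_0^2(z-2a^Ty+|a|^2).$$
For $i=1,2$ and each $w$ in the grid of spacing $1/(2M_i)$ in $[0,1]^{p_i}$, impose
$$e_{i,w}=\zeta-2w^T\xi^i+|w|^2-(-1)^i\xi^0\ge0.$$
Intersect with a large fixed cube to obtain $P$. The functions of the system are
$$\varphi=M_0^{-2}(e_{1,w^1}+e_{2,w^2}),$$
where both slacks have the same centre and all coordinates of $w^i$ are odd multiples of $1/(2M_i)$. Their gradients are bounded.

Both slacks vanish at the point
$$\xi^i=w^i,\qquad\xi^0=\tfrac12(|w^1|^2-|w^2|^2),\qquad\zeta=\tfrac12(|w^1|^2+|w^2|^2).$$
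The other slacks with this centre equal $|w-w^i|^2\ge0$ there. The quantity $\zeta-|\xi|^2=M_0^2(z-|y|^2)$ does not depend on the centre. In the coordinates $\xi'$ of another centre, each slack at this point is therefore at least $|\xi'|^2-O(1+|\xi'|)$. This is positive for large $R$. Hence $\min_P\varphi=0$. Increasing $z$ increases every $e_{i,w}$, so $P$ has interior.

Suppose that $\varphi<\kappa$ at a point of $P$. Comparing $e_{i,w^i}$ with the slacks of the adjacent grid points gives $\|\xi^i-w^i\|_\infty<1/(2M_i)$. Subtracting the two slacks in $\varphi$ then gives $|\xi^0|=O(1)$. The first estimate separates caps with the same centre. For large $R$, the two estimates together separate caps with different centres. □

THEOREM 4

Fix $n\ge4$ and $\mu>0$. Consider any method which obtains values and supergradients of $g$ and solves each $\varepsilon$-problem with $m\le\varepsilon^{-\mu/2}$ with probability at least $1/2$. As $\varepsilon\to0$, it needs $\Omega(\varepsilon^{-E/2})$ evaluations in the worst case, where

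(a) $E$ is the exponent stated in section 1, if $n\in\{4,5\}$ or $\mu\ge\lceil n/2\rceil-1$;

(b) $E=n-\psi(n/\mu)-O_\lambda(1/n)$, if $\lambda>0$ is fixed and $\max\{1,\lambda n\}\le\mu\le n-1$.

This holds even when $\{g>0\}$ is bounded and $g$ has a Lipschitz constant depending only on $n$.

*Proof*

Take a system in $\mathbb R^n$, and let $L$ bound its gradients. Put $F_A=P$, choose any $c\neq0$, and define the concave functions
$$g_0=\kappa/4-L\operatorname{dist}(\cdot,P),\qquad g_v=\min\{g_0,\ \varphi_v-\kappa/2\}.$$
Suppose that $2\varepsilon L\operatorname{diam}P\le\kappa$. A zero of $\varphi_v$ in $P$ then belongs to $F_\varepsilon$ for the constraint $g_v$. So a correct answer must be a point in cap $v$.

If the point of $P$ nearest to $x$ is outside cap $v$, then $g_v=g_0$ near $x$. Fix the method's random choices, and run it on $g_0$ for at most $T$ evaluations. The projections of its queries, together with its output, meet at most $T+1$ caps. It fails on $g_v$ for every other $v$. Averaging over $v$ gives $T\ge N/2-1$.

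It remains to choose systems. We may round parameters and ignore constant factors, since these are absorbed on replacing $\varepsilon$ by a fixed multiple of itself.

Let $d\ge2$, $r=\lfloor d/2\rfloor$ and $d-1-r\le\mu\le d-1$. Put $x=(d-1-\mu)/r$, and apply lemma 5 with
$$p_1=r-1,\qquad p_2=d-1-r,\qquad M_0=\varepsilon^{-(1-x)/2},\qquad M_1=M_2=\varepsilon^{-x/2}.$$
This gives
$$m\lesssim\varepsilon^{-\mu/2},\qquad\kappa\asymp\varepsilon,\qquad N\asymp\varepsilon^{-(d-1-x)/2}. \tag{23}$$
With $d=n$ we obtain (1). For $\mu>n-1$, use the system for $\mu=n-1$.

For $n\in\{4,5\}$ and $\mu\le n-3$, take
$$p_1=1,\qquad p_2=n-3,\qquad M_0=1,\qquad M_1=\varepsilon^{-\min\{\mu,1\}/2},\qquad M_2=\varepsilon^{-\mu/(2p_2)}.$$
The resulting exponent is $\mu+\min\{\mu,1\}$. This completes (a).

For (b), let $d_0=\lfloor\mu\rfloor+1$ and $J=\lfloor n/d_0\rfloor$. Use (23) with $d_0-1$ in place of $\mu$. Multiply $J-1$ systems of dimension $d_0$ and one of dimension $d=n-(J-1)d_0\in[d_0,2d_0)$. The exponent of the product is
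$$n-J-\frac{d-d_0}{\lfloor d/2\rfloor}=n-\psi(n/d_0)-O(1/d_0).$$
Since $\psi(n/d_0)\le\psi(n/\mu)$, (b) follows. □

Theorems 1–4 together prove the results announced in section 1.

## 6. Numerical values of the exponents

Table 1 compares the smaller of the two classical bounds with the optimal number of evaluations. Factors $\varepsilon^{o(1)}$ are omitted. The entries come from theorems 2 and 4; no computational experiments are reported.

Table 1
Worst-case number of evaluations

| $n$ | $m$ | Classical bound | Optimal number |
|---|---|---|---|
| 4 | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/4}$ |
| 5 | $\varepsilon^{-3/4}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-5/4}$ |
| 5 | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| 8 | $\varepsilon^{-2}$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-25/8}$ |
| 9 | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-15/4}$ |

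For an example outside the range of (1), take $\mu=2n/5$. By theorems 3 and 4, the upper and lower values of $E$ are both $n-8/3+o(1)$ as $n\to\infty$. The classical value is $n-1$.
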